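\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{An Elementary Proof That the Dominant Eigenfunction Is a Stochastic Control Barrier Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a diffusion with Lipschitz closed-loop coefficients and full-rank noise, killed on leaving a bounded connected domain that satisfies the uniform exterior cone condition. Jang, Mballo, Tomlin, and Kim showed that its semigroup has a simple dominant eigenpair, that this pair describes the safety probability up to an exponentially smaller error, and that the eigenfunction is a stochastic control barrier function (SCBF). We give a short proof of these results under the same assumptions. Girsanov's theorem yields an inequality that compares nonnegative solutions up to a small additive error. This inequality makes power iteration contract, and the contraction produces the eigenvalue, the eigenfunction, the dual eigenfunctional, and the spectral gap together. The proof uses no semigroup generation theorem, theory of compact operators, Krein--Rutman theorem, or Harnack inequality. Its only input from partial differential equations is the solvability of the Dirichlet problem on a ball, used at the end to show that the eigenfunction is twice differentiable.
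\end{abstract}

\section{Introduction}

\subsection{Motivation}

\IEEEPARstart{A}{system} driven by nondegenerate noise eventually leaves every bounded safe set. Its long-term safety is therefore described by how fast the probability of staying safe decays, and by how that probability depends on the initial state. Jang \emph{et al.}~\cite{jang} showed that the dominant eigenpair of the killed semigroup supplies both pieces of information, and that the eigenfunction is a valid stochastic control barrier function (SCBF).

Their proof passes through several substantial theories. It generates a holomorphic semigroup from a nondivergence-form operator on a nonsmooth domain~\cite{as}, identifies that semigroup by a Feynman--Kac theorem, and imports its compactness and strict positivity~\cite{as,aeg}. It then applies the Krein--Rutman theorem~\cite{kr} and the spectral theory of compact operators. Convergence of power iteration comes last. Yet power iteration only propagates a function and rescales it, which suggests studying it first.

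\subsection{Summary of Contributions}

We take up the following question:
\begin{quote}
Can the dominant eigenpair and all its properties be obtained directly from power iteration, starting from basic stochastic calculus?
\end{quote}
They can, under the assumptions of~\cite{jang}. Let $T$ be the killed transition operator over one unit of time. We first prove that for every $\kappa>0$ there is an $M$ with
\begin{equation}\label{eq:comparison}
T1\le \kappa+M\,Tg
\quad\text{if } 0\le g\le1 \text{ and } \norm{Tg}\ge\kappa .
\end{equation}
The additive error $\kappa$ makes this easy, since nothing has to be known about the rate at which solutions vanish at the boundary. We then show, by a few pointwise inequalities, that the error does no harm: \eqref{eq:comparison} still forces a contraction.

The result is a single estimate, Theorem~\ref{thm:main}, followed by the SCBF property, Theorem~\ref{thm:scbf}. With their corollaries, these give Theorems 4--8 and Corollary 1 of~\cite{jang} in full. No lemma of~\cite{jang} is used. We rely on textbook facts about stochastic differential equations (SDEs) with Lipschitz coefficients, including It\^o's formula and Girsanov's theorem~\cite{ry}, and on one local theorem of Schauder theory, stated in Section~\ref{sec:scbf}.

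\subsection{Related Work}

\subsubsection{Killed Diffusions}
The long-time behavior of killed diffusions is a classical subject~\cite{pinsky,gqz}. Champagnat and Villemonais~\cite{cv} treat arbitrary bounded domains and H\"older coefficients, using Harnack inequalities to verify a general criterion for quasi-stationarity. Bena\"im \emph{et al.}~\cite{bcov} cover degenerate diffusions by combining the theorems of Tychonoff, Krein--Rutman, and Harris. For parabolic equations with measurable coefficients, H\'uska, Pol\'a\v{c}ik, and Safonov~\cite{hps} derive exponential separation from a Harnack inequality for quotients of positive solutions; see also~\cite{huska}. Inequality~\eqref{eq:comparison} is a weak substitute for such quotient bounds. These works reach beyond our setting, and our contribution is the economy of the proof.

\subsubsection{Contraction Methods}
Removing a common positive part at each step is Doeblin's idea. Tuning a weight to obtain a one-step contraction follows Hairer and Mattingly~\cite{hm}. Eigenelements have been constructed by contraction in~\cite{cv,bcgm,dhj}, which are the closest works in method. In particular, the use of a function satisfying $T\psi_0\ge\lambda\psi_0$ comes from~\cite{cv,bcgm}, and its iterates replace the unknown eigenfunction in~\cite{bcgm}. The criteria of~\cite{cv,bcgm} require a minorizing measure and a comparison that is uniform over all time horizons. Our contraction needs only~\eqref{eq:comparison}, at a single time, and involves no auxiliary Markov process.

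\subsubsection{Change of Measure}
Steering a diffusion along a path by Girsanov's theorem is the standard route to the support theorem~\cite{sv}. Our boundary argument is a version of the Poincar\'e--Zaremba cone argument. Our continuity estimate uses a variant of Wang's coupling by change of measure~\cite{wang}, which builds on~\cite{atw}.

\subsection{Notation}

We write $B_b(\Omega)$ for the bounded Borel functions on $\Omega$ and $C_0(\Omega)$ for the continuous functions that tend to zero at $\partial\Omega$. Both carry the supremum norm $\norm{\cdot}$. Functions on $\Omega$ are extended by zero where needed, and inequalities between them hold pointwise in $\Omega$. The open ball with center $x$ and radius $\rho$ is $B(x,\rho)$, and $d(x)=\operatorname{dist}(x,\partial\Omega)$.

\section{Problem Formulation}

\subsection{Closed-Loop Dynamics}

Consider the system $dX_t=f(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t$ in $\R^n$, $n\ge1$. Here $f$ and $\sigma$ are locally Lipschitz, $W$ is a Brownian motion, and $u_t$ lies in a compact set $U$. The following assumptions, those of~\cite{jang}, are in force throughout.

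\begin{assumption}\label{as:set}
The safe set is $\mathcal C=\overline\Omega$, where $\Omega=\operatorname{Int}\mathcal C$ is nonempty, bounded, and connected. Every point of $\partial\Omega$ is the vertex of a congruent copy of one fixed finite circular cone, and this copy is disjoint from $\Omega$.
\end{assumption}

\begin{assumption}\label{as:rank}
The rows of $\sigma(x,u)$ are linearly independent at each point of $\mathcal C\times U$.
\end{assumption}

Fix a Lipschitz policy $\pi:\mathcal C\to U$, on which all constants below may depend. With $b(x)=f(x,\pi(x))$ and $G(x)=\sigma(x,\pi(x))$, the closed loop and its differential operator are
\begin{gather}
dX_t=b(X_t)\,dt+G(X_t)\,dW_t,\label{eq:sde}\\
\mathcal A\beta=b\cdot\nabla\beta+\tfrac12\operatorname{Tr}(GG^\top\nabla^2\beta).\notag
\end{gather}
Let $\Prob_x$ and $\E_x$ refer to $X_0=x$, and let $\tau$ be the first exit time from $\Omega$. For $x\in\Omega$, the killed semigroup and the safety probability are
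\[
T_t\beta(x)=\E_x[\beta(X_t)1_{\{\tau>t\}}],\qquad Z(t,x)=T_t1(x).
\]
Each $T_t$ is a positive linear operator on $B_b(\Omega)$ of norm at most one, and $T_{t+s}=T_tT_s$ by the Markov property. We abbreviate $T=T_1$.

We may assume that $b$ and $G$ are bounded and Lipschitz on $\R^n$, with $GG^\top$ uniformly positive definite. Indeed, extend their entries from $\mathcal C$ as bounded Lipschitz functions. By Assumption~\ref{as:rank}, $GG^\top$ is then uniformly positive definite near $\mathcal C$. Now append to $G$ the columns of $\min\{1,\operatorname{dist}(x,\mathcal C)\}I$, driven by additional Brownian motions. None of this changes the process up to time $\tau$.

\subsection{Stochastic Control Barrier Functions}

\begin{definition}[SCBF~\cite{jang}]\label{def:scbf}
A function $H\in C^2(\Omega)\cap C(\mathcal C)$ is an SCBF with backup policy $\pi$ and decay rate $\gamma'\ge0$ if $\max_{\mathcal C}H>0$, $H\le0$ on $\partial\mathcal C$, and $\mathcal AH+\gamma'H\ge0$ in $\Omega$.
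\end{definition}

Our task is to construct the dominant eigenfunction of $T_t$, relate it to $Z$, and verify this definition for it.

\section{The Comparison Approach}

This section proves~\eqref{eq:comparison}. The underlying observation is that full-rank noise can imitate any bounded additional drift.

\subsection{Steering the Diffusion}

Fix $L\ge1$ such that $(GG^\top)^{-1}\preceq LI$ and
\begin{equation}\label{eq:doob}
\Prob\Big[\sup_{s\le h}\Big|\int_0^s\! b(Y)\,dt+\int_0^s\! G(Y)\,dW\Big|\ge\rho\Big]\le\frac{Lh}{\rho^2}
\end{equation}
for all continuous adapted $Y$, all $h\le1$, and all $\rho>0$. Such an $L$ exists by the inequalities of Doob and Chebyshev, because $b$ and $G$ are bounded.

\begin{lemma}[Steering]\label{lem:steer}
Let $v$ be progressively measurable with $|v|\le V$, and let $Y$ solve
\begin{equation}\label{eq:steered}
dY_s=(b(Y_s)+v_s)\,ds+G(Y_s)\,dW_s,\qquad Y_0=y,
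\end{equation}
on $[0,h]$. Put $q=LV^2h$. For every measurable set $E$ of paths on $[0,h]$ and every measurable path functional $F$ with $|F|\le1$,
\begin{align}
\Prob_y[X\in E]&\ge e^{-q}\,\Prob[Y\in E]^2,\label{eq:lower}\\
|\E_yF(X)-\E F(Y)|&\le\sqrt{e^q-1}.\label{eq:tv}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi=(G^\top(GG^\top)^{-1})(Y)\,v$, so that $G(Y)\xi=v$ and $\int_0^h|\xi|^2ds\le q$. Set
\[
R=\exp\Big(-\int_0^h\xi\cdot dW-\frac12\int_0^h|\xi|^2ds\Big).
\]
Girsanov's theorem and uniqueness in law for~\eqref{eq:sde} give $\E_yF(X)=\E[RF(Y)]$. Each of $R^{-1}$ and $R^2$ is a stochastic exponential of mean one multiplied by $\exp\int_0^h|\xi|^2ds$, so each has mean at most $e^q$. By the Cauchy--Schwarz inequality,
\[
\Prob[Y\in E]^2\le\E[R1_{\{Y\in E\}}]\,\E R^{-1}
\]
and $(\E|R-1|)^2\le\E R^2-1$. These give the two claims.
\end{proof}

Take a constant $v$ and combine~\eqref{eq:lower} with~\eqref{eq:doob}. For $x,y\in\R^n$ and $0<h\le\min\{1,\rho^2/(2L)\}$, this yields the tube estimate
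\begin{equation}\label{eq:tube}
\Prob_x\Big[\sup_{s\le h}\big|X_s-x-\tfrac sh(y-x)\big|<\rho\Big]\ge\tfrac14e^{-L|x-y|^2/h}.
\end{equation}

\subsection{Three Properties of the Killed Semigroup}

We now steer the state toward an interior ball, toward an exterior ball, and toward another trajectory.

\begin{lemma}\label{lem:three}
Let $t>0$.
\begin{enumerate}
\item[(a)] $T_t1_B>0$ in $\Omega$ for every ball $B\subset\Omega$.
\item[(b)] $Z(t,x)\to0$ as $d(x)\to0$.
\item[(c)] For each compact $K\subset\Omega$ there is a constant $C_{K,t}$ with
\[
|T_t\beta(x)-T_t\beta(y)|\le C_{K,t}\norm\beta\,|x-y|^{1/3}
\]
for all $x,y\in K$ and $\beta\in B_b(\Omega)$.
\end{enumerate}
In particular, $T_t$ maps $B_b(\Omega)$ into $C_0(\Omega)$, and $T_tg>0$ whenever $g\in C_0(\Omega)$ is nonnegative and nonzero.
\end{lemma}

\begin{proof}
(a) Join $x\in\Omega$ to the center of $B$ by a path in $\Omega$. Let $\rho$ be less than the radius of $B$ and less than half the distance from the path to $\partial\Omega$. For large $N$, the step $h=t/N$ is admissible in~\eqref{eq:tube}, and the path contains points $x_0=x,\dots,x_N$, ending at the center, with $|x_{j+1}-x_j|<\rho$. The tube from any point of $B(x_j,\rho)$ to $x_{j+1}$ lies in $B(x_j,2\rho)\subset\Omega$ and ends in $B(x_{j+1},\rho)$. By~\eqref{eq:tube} and the Markov property, $T_t1_B(x)\ge(\frac14e^{-4L\rho^2/h})^N$.

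(b) By Assumption~\ref{as:set}, there is an $\alpha>0$ such that, whenever $d=d(x)$ is small, some ball $B(y,\alpha d)$ with $|x-y|\le2d$ is disjoint from $\Omega$. Taking $\rho=\alpha d$ and $h=\rho^2/(2L)$ in~\eqref{eq:tube} gives
\[
\Prob_x[\tau\le h]\ge p:=\tfrac14e^{-8L^2/\alpha^2}.
\]
Also, $\Prob_x[|X_h-x|\ge\sqrt d]\le Lh/d=\alpha^2d/2$ by~\eqref{eq:doob}. Once $h\le t/2$, the Markov property at time $h$ therefore gives
\[
Z(t,x)\le(1-p)\sup_{d(x')\le d+\sqrt d}Z(t/2,x')+\alpha^2d/2 .
\]
Hence $\ell(t)=\limsup_{d(x)\to0}Z(t,x)$ satisfies $\ell(t)\le(1-p)\ell(t/2)$ for every $t>0$. Since $\ell\le1$, iteration gives $\ell(t)=0$.

(c) Put $h=|x-y|^{2/3}$. We may assume $\norm\beta\le1$ and $0<h<\min\{1,t\}$. Let $g=T_{t-h}\beta$. By~\eqref{eq:doob},
\[
|T_t\beta(x)-\E_xg(X_h)|\le\Prob_x[\tau\le h]\le Lh/d(x)^2,
\]
and likewise at $y$. It thus suffices to show that $\E_xg(X_h)-\E_yg(X_h)=O(\sqrt h)$.

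Start $X$ at $x$, put $\chi_s=1-s/h$, and solve
\begin{multline*}
dD=\frac{b(X+\chi D)-b(X)}{\chi}\,ds\\
+\frac{G(X+\chi D)-G(X)}{\chi}\,dW,\qquad D_0=y-x,
\end{multline*}
on $[0,h]$, with the coefficients set to zero at $s=h$. They vanish at $D=0$ and are Lipschitz in $D$ with the same constants as $b$ and $G$. So the solution exists, and the inequalities of Doob and Gronwall give $\E\sup_{s\le h}|D_s|^2=O(|x-y|^2)=O(h^3)$. Consequently, the first time $\zeta$ at which $|D|\ge h$ satisfies $\Prob[\zeta\le h]=O(h)$.

By the product rule, $X+\chi D$ solves~\eqref{eq:steered} with $v=-D/h$, and it equals $X_h$ at time $h$. Let $Y$ solve~\eqref{eq:steered} with $v_s=-1_{\{s<\zeta\}}D_s/h$, so that $|v|\le1$. By pathwise uniqueness, $Y=X+\chi D$ up to time $\zeta$. Thus $Y_h=X_h$ unless $\zeta\le h$, and~\eqref{eq:tv} gives
\[
|\E_xg(X_h)-\E_yg(X_h)|\le2\Prob[\zeta\le h]+\sqrt{e^{Lh}-1},
\]
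which is $O(\sqrt h)$.
\end{proof}

\subsection{The Comparison Inequality}

\begin{lemma}[Comparison]\label{lem:comparison}
For every $\kappa>0$ there is an $M\ge1$ such that~\eqref{eq:comparison} holds for Borel functions $g$.
\end{lemma}

\begin{proof}
The set $K=\{x\in\Omega:Z(1/2,x)\ge\kappa\}$ is compact. Outside $K$ we have $T1\le Z(1/2,\cdot)<\kappa$. It remains to bound $Tg$ from below on $K$, uniformly in $g$.

Let $w=T_{1/2}g$. Since $\norm w\ge\norm{Tg}\ge\kappa$ and $w\le Z(1/2,\cdot)$, we have $w\ge\kappa$ at some point of $K$. Apply Lemma~\ref{lem:three}(c) on a compact neighborhood of $K$. It lets us cover $K$ by finitely many balls $B_i\subset\Omega$, independent of $g$, on each of which $w$ varies by at most $\kappa/2$. For some $i$, therefore, $w\ge\frac\kappa2 1_{B_i}$ and
\[
Tg\ge\tfrac\kappa2\,T_{1/2}1_{B_i}.
\]
The finitely many functions on the right are continuous and positive. For large $M$, they are all at least $1/M$ on $K$.
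\end{proof}

\section{From Power Iteration to the SCBF}

\subsection{Contraction Analysis}

Choose a continuous $\psi_0\ge0$ with compact support in $\Omega$ and $\norm{\psi_0}=1$. Since $T\psi_0$ is continuous and positive, $T\psi_0\ge\lambda\psi_0$ for some $\lambda>0$. Run power iteration from $\psi_0$:
\[
r_k=\norm{T\psi_k},\qquad S_k=T/r_k,\qquad\psi_{k+1}=S_k\psi_k .
\]
Positivity of $T$ gives $T\psi_k\ge\lambda\psi_k$ for all $k$, so $\lambda\le r_k\le1$.

For $0<\kappa\le1/2$, apply Lemma~\ref{lem:comparison} with $\lambda\kappa$ in place of $\kappa$ and divide by $r_k$. This gives an $M_\kappa\ge1$, independent of $k$, such that
\begin{equation}\label{eq:normalized}
S_k1\le\kappa+M_\kappa S_kg
\quad\text{if }0\le g\le1,\ \norm{S_kg}\ge\tfrac12 .
\end{equation}

The next lemma is the central step. We measure functions against $\psi_k+\epsilon$, and the constant $\epsilon$ absorbs the additive error in~\eqref{eq:normalized}.

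\begin{lemma}[Contraction]\label{lem:contraction}
There is an $\epsilon\in(0,1/2]$ with the following property. For every $k$ and every Borel $\beta$ with $|\beta|\le\psi_k+\epsilon$, some $c\in[-1,1]$ satisfies
\[
|S_k\beta-c\,\psi_{k+1}|\le(1-\epsilon)(\psi_{k+1}+\epsilon).
\]
\end{lemma}

\begin{proof}
Define, in this order,
\[
M=M_{1/4},\quad\kappa=\frac1{8(M+1)},\quad\eta=\frac1{M_\kappa},\quad\epsilon=\frac\eta{M+1}.
\]
By truncation, write $\beta=\beta'+\beta''$ with $|\beta'|\le\psi_k$ and $|\beta''|\le\epsilon$. Using~\eqref{eq:normalized} with $g=\psi_k$, we get
\begin{equation}\label{eq:small}
|S_k\beta''|\le\epsilon S_k1\le\epsilon M\psi_{k+1}+\epsilon/4 .
\end{equation}

The functions $g_\pm=(\psi_k\pm\beta')/2$ lie between $0$ and $1$, and $S_kg_++S_kg_-=\psi_{k+1}$ has norm one. Replacing $\beta$ by $-\beta$ if necessary, assume $\norm{S_kg_+}\ge1/2$. Since $\psi_{k+1}\le S_k1$, inequality~\eqref{eq:normalized} gives
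\[
\eta(\psi_{k+1}-\kappa)\le S_kg_+\le\psi_{k+1}.
\]
As $S_k\beta'=2S_kg_+-\psi_{k+1}$ and $2\eta\kappa=\epsilon/4$, it follows that
\begin{equation}\label{eq:large}
|S_k\beta'-\eta\psi_{k+1}|\le(1-\eta)\psi_{k+1}+\epsilon/4 .
\end{equation}
Add~\eqref{eq:small} and~\eqref{eq:large}. Since $1-\eta+\epsilon M=1-\epsilon$ and $\epsilon/2\le(1-\epsilon)\epsilon$, the claim holds with $c=\eta$.
\end{proof}

No eigenfunction has been assumed so far. We obtain one by applying the contraction to the iteration itself, shifted by one step.

\begin{theorem}[Dominant Mode]\label{thm:main}
Let Assumptions~\ref{as:set} and~\ref{as:rank} hold and let $\pi$ be Lipschitz. There are constants $\gamma,\delta,C>0$, a function $\psi\in C_0(\Omega)$ with $\psi>0$ and $\norm\psi=1$, and a bounded positive linear functional $\varphi$ on $B_b(\Omega)$ such that
\begin{equation}\label{eq:main}
\norm{e^{\gamma t}T_t\beta-\varphi(\beta)\psi}\le Ce^{-\delta t}\norm\beta
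\end{equation}
for all $t\ge0$ and $\beta\in B_b(\Omega)$. Moreover,
\begin{equation}\label{eq:eigen}
T_t\psi=e^{-\gamma t}\psi,\quad\varphi\circ T_t=e^{-\gamma t}\varphi,\quad\varphi(\psi)=1,
\end{equation}
and $\varphi(g)>0$ for every nonzero $g\ge0$ in $C_0(\Omega)$.
\end{theorem}

\begin{proof}
Put $\theta=1-\epsilon$ and $p_k=r_0\cdots r_{k-1}$, with $p_0=1$. If $\norm\beta\le\epsilon$, repeated use of Lemma~\ref{lem:contraction} gives numbers $m_k$, with $m_0=0$ and $|m_{k+1}-m_k|\le\theta^k$, such that
\[
|T^k\beta/p_k-m_k\psi_k|\le\theta^k(\psi_k+\epsilon).
\]
The $m_k$ converge geometrically. By scaling, there is a constant $C_1$ such that every $\beta\in B_b(\Omega)$ admits a number $m(\beta)$ with $|m(\beta)|\le C_1\norm\beta$ and
\begin{equation}\label{eq:track}
\norm{T^k\beta/p_k-m(\beta)\psi_k}\le C_1\theta^k\norm\beta .
\end{equation}

First, take $\beta=T\psi_0$ and let $r=m(T\psi_0)$. Then~\eqref{eq:track} gives
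\[
\norm{r_k\psi_{k+1}-r\psi_k}\le C_1\theta^k .
\]
We have $r\ge0$, since otherwise the left side would be at least $\lambda$ for all $k$. Comparing norms gives $|r_k-r|\le C_1\theta^k$. Hence $r\ge\lambda$ and $r\norm{\psi_{k+1}-\psi_k}\le2C_1\theta^k$. It follows that $\psi_k=\psi+O(\theta^k)$ for some $\psi\ge0$ in $C_0(\Omega)$ with $\norm\psi=1$ and $T\psi=r\psi$. By Lemma~\ref{lem:three}, $\psi>0$.

Next, $\log(r_k/r)=O(\theta^k)$, so $p_k/r^k=P+O(\theta^k)$ for some $P>0$. With $\varphi=Pm$, estimate~\eqref{eq:track} becomes
\begin{equation}\label{eq:discrete}
\norm{r^{-k}T^k\beta-\varphi(\beta)\psi}\le C_2\theta^k\norm\beta .
\end{equation}
Thus $\varphi(\beta)\psi=\lim_kr^{-k}T^k\beta$. This shows that $\varphi$ is linear and positive, with $\varphi(\psi)=1$ and $\varphi(\psi_0)=P$.

Now take $\beta=T_t\psi$. It is fixed by $r^{-1}T$, so~\eqref{eq:discrete} gives $T_t\psi=a(t)\psi$ for a number $a(t)\in(0,1]$. The function $-\log a$ is additive and nonnegative, hence linear. Therefore $a(t)=e^{-\gamma t}$ with $e^{-\gamma}=r$. For $0\le s<1$, the operator $e^{\gamma s}T_s$ fixes $\psi$ and has norm at most $e^\gamma$. Applying it inside the norm in~\eqref{eq:discrete} proves~\eqref{eq:main} at $t=k+s$, with $\delta=-\log\theta$. Applying $T_t$ to the limit formula for $\varphi(\beta)\psi$ gives $\varphi\circ T_t=e^{-\gamma t}\varphi$.

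Finally, let $g\in C_0(\Omega)$ be nonnegative and nonzero. Since $\psi_0$ has compact support, $Tg\ge c\psi_0$ for some $c>0$, and so $r\varphi(g)=\varphi(Tg)\ge cP>0$. At a maximum point $x$ of $\psi$, we have $r=T\psi(x)\le Z(1,x)<1$, by~\eqref{eq:tube} with $y$ far from $\Omega$. Hence $\gamma>0$.
\end{proof}

\subsection{Spectral and Asymptotic Consequences}

The statements about the spectrum, the safety probability, and power iteration can now be read off from~\eqref{eq:main}. The first corollary recovers~\cite[Theorems 4 and 5, Corollary 1]{jang}.

\begin{corollary}[Dominant Eigenpair and Spectral Gap]\label{cor:spectrum}
For every $t>0$, the spectral radius of $T_t$ on $C_0(\Omega)$ is $e^{-\gamma t}$. It is an isolated, algebraically simple eigenvalue, with strictly positive eigenfunction $\psi$ and strictly positive dual eigenfunctional $\varphi$. Every other spectral value has modulus at most $e^{-(\gamma+\delta)t}$.
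\end{corollary}

\begin{proof}
By~\eqref{eq:eigen}, the complexification of $C_0(\Omega)$ is the direct sum of the closed invariant subspaces $\mathbb C\psi$ and $\ker\varphi$. On the first, $T_t$ is multiplication by $e^{-\gamma t}$. On the second, $\norm{T_t^k}=O(e^{-(\gamma+\delta)tk})$ by~\eqref{eq:main}. So $\sum_{k\ge0}z^{-k-1}T_t^k$ inverts $z-T_t$ on $\ker\varphi$ whenever $|z|>e^{-(\gamma+\delta)t}$. This includes $z=e^{-\gamma t}$, whose generalized eigenspace is therefore $\mathbb C\psi$.
\end{proof}

The second recovers~\cite[Theorems 6 and 8]{jang}.

\begin{corollary}[Safety Probability and Power Iteration]\label{cor:safety}
In the supremum norm, as $t\to\infty$,
\[
Z(t,\cdot)=c_*e^{-\gamma t}\psi+O(e^{-(\gamma+\delta)t}),
\]
where $c_*=e^{\gamma t_0}\varphi(Z(t_0,\cdot))\ge1$ for every $t_0>0$. Moreover, fix $t>0$ and any $g_0\ge0$ in $C_0(\Omega)$ with $\norm{g_0}=1$. The iterates $g_{k+1}=T_tg_k/\norm{T_tg_k}$ satisfy
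\[
\norm{g_k-\psi}+\big|\norm{T_tg_k}-e^{-\gamma t}\big|=O(e^{-\delta tk}).
\]
\end{corollary}

\begin{proof}
Take $\beta=1$ in~\eqref{eq:main}. Then $c_*=\varphi(1)\ge\varphi(\psi)=1$, and $\varphi(Z(t_0,\cdot))=e^{-\gamma t_0}c_*$ by~\eqref{eq:eigen}. Next, take $\beta=g_0$ to get $e^{\gamma tk}T_{tk}g_0=\varphi(g_0)\psi+O(e^{-\delta tk})$. Since $\varphi(g_0)>0$, normalizing gives the bound on $\norm{g_k-\psi}$. The other term is at most $\norm{T_t(g_k-\psi)}\le\norm{g_k-\psi}$.
\end{proof}

\subsection{The SCBF Property}\label{sec:scbf}

It remains to differentiate $\psi$. We use the following classical result~\cite[Theorem 6.13]{gt}.
\begin{quote}
Let $B$ be a ball. Suppose that $\mathcal A$ is uniformly elliptic on $B$, that its coefficients and $g$ are H\"older continuous on $\overline B$, and that $\phi\in C(\partial B)$. Then some $w\in C^2(B)\cap C(\overline B)$ satisfies $\mathcal Aw=g$ in $B$ and $w=\phi$ on $\partial B$.
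\end{quote}
For $n=1$, this follows by integrating a first-order linear equation for $w'$.

\begin{theorem}[SCBF Property]\label{thm:scbf}
Under the hypotheses of Theorem~\ref{thm:main}, $\psi\in C^2(\Omega)$ and $\mathcal A\psi=-\gamma\psi$ in $\Omega$. Hence $\psi$ is an SCBF with backup policy $\pi$ for every decay rate $\gamma'\ge\gamma$.
\end{theorem}

\begin{proof}
Fix a ball $B$ with $\overline B\subset\Omega$. By Lemma~\ref{lem:three}(c), $\psi=e^\gamma T\psi$ is H\"older continuous on $\overline B$. Let $w$ solve $\mathcal Aw=-\gamma\psi$ in $B$ with $w=\psi$ on $\partial B$. We show that $w=\psi$ in $B$.

By~\eqref{eq:eigen}, $T_t\psi+\gamma\int_0^tT_s\psi\,ds=\psi$. Since $\psi$ vanishes on $\partial\Omega$, this identity and the Markov property show that
\[
\psi(X_{t\wedge\tau})+\gamma\int_0^{t\wedge\tau}\psi(X_s)\,ds
\]
is a continuous martingale. Let $x\in B$, and let $\tau'$ be the exit time from a smaller concentric ball $B'$ containing $x$. Stop the martingale at $\tau'$ and subtract It\^o's formula for $w$. The time integrals cancel, leaving
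\[
(\psi-w)(x)=\E_x(\psi-w)(X_{t\wedge\tau'}).
\]
By Corollary~\ref{cor:safety}, $\tau'\le\tau<\infty$ almost surely. Letting $t\to\infty$ gives $|(\psi-w)(x)|\le\max_{\partial B'}|\psi-w|$, which tends to zero as $B'$ increases to $B$.

Thus $\psi\in C^2(\Omega)$ and $\mathcal A\psi+\gamma'\psi=(\gamma'-\gamma)\psi\ge0$. The other conditions of Definition~\ref{def:scbf} hold because $\psi\in C_0(\Omega)$ and $\max\psi=1$.
\end{proof}

\section{Discussion}

Table~\ref{tab:inputs} shows what replaces each ingredient of the original proof. There are two savings. First, working with the process itself removes the need to construct a semigroup analytically and then identify it. Second, Lemma~\ref{lem:contraction} replaces the separate arguments for existence, exclusion of other peripheral eigenvalues, geometric simplicity, algebraic simplicity, and the spectral gap.

\begin{table}[t]
\centering
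\caption{Ingredients of the Two Proofs}
\label{tab:inputs}
\begin{tabular}{p{0.21\linewidth}|p{0.37\linewidth}|p{0.26\linewidth}}
\hline
Step & Proof in~\cite{jang} & This proof\\
\hline
Continuity and boundary values & Holomorphic generation on $C_0(\Omega)$; Feynman--Kac theorem & Steering, Lemma~\ref{lem:three}(b),(c)\\
\hline
Positivity & Theory of irreducible holomorphic semigroups & Steering, Lemma~\ref{lem:three}(a)\\
\hline
Compactness of $T_t$ & Compact resolvent; norm continuity & Finite cover by balls, Lemma~\ref{lem:comparison}\\
\hline
Eigenpair, gap, asymptotics & Krein--Rutman; spectra of compact operators; Gelfand's formula & Lemma~\ref{lem:contraction}; geometric series\\
\hline
$C^2$ regularity & Higher Sobolev regularity and embedding & Dirichlet problem on a ball\\
\hline
\end{tabular}
\end{table}

Some auxiliary results of~\cite{jang} are bypassed and not reproved: holomorphy of the semigroup, the description of its generator's domain, and $C^2$ regularity of $T_t\beta$ for general $\beta$. None of them occurs in the statements of Theorems 4--8 there.

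\section{Conclusion}

For a fixed Lipschitz policy, full-rank noise, and a bounded connected domain with the uniform exterior cone condition, we derived the dominant eigenpair, the asymptotics of the safety probability, and the convergence of power iteration from one comparison inequality. A local regularity argument then showed that the eigenfunction is an SCBF.

We make no claim about rank-deficient noise or about iteration with policy updates. Since Lemma~\ref{lem:contraction} uses only positivity and~\eqref{eq:normalized}, proving that inequality for particular degenerate systems is a natural next step.

\end{document}
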